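\documentclass[oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[A fourth-root barrier for fictitious domain preconditioners]{A fourth-root barrier for parallel preconditioners for fictitious domain formulations of elliptic interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how robust a parallel solver can be with respect to the coefficient contrast $\kappa$ in the fictitious domain method with distributed Lagrange multipliers, for $\mathcal Q^1$ elements in two and three dimensions. Processes own cubic subdomains, compute at no cost, and in each round broadcast about one finite-precision number per boundary node. We consider the worst case over shape-regular, quasi-uniform immersed meshes whose size is comparable to the background size $h$. For $\kappa\le h^{-2}$ and subdomains $H$ cells wide, the optimal number of rounds is $1+\min\{H,\sqrt\kappa/H\}$, up to logarithmic factors. It thus reaches $\kappa^{1/4}$. The lower bound is unconditional, and it holds for the augmented Lagrangian block with $\kappa$ replaced by $\min\{\kappa,\gamma\}$. Hence no multigrid or Krylov method with polylogarithmically many rounds per iteration is robust on all such meshes. The upper bound is attained by a Schwarz preconditioner. In two dimensions and for $\kappa\gtrsim h^{-40}$, a polynomial lower bound persists on vanishing perturbations of a staggered Cartesian mesh. At large enough contrast, such meshes also encode arbitrary dense linear systems.
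\end{abstract}

\section{Introduction}

Unfitted finite element methods avoid the cost of meshing an interface, and pay instead for coupling meshes that ignore each other. This work measures that price for the fictitious domain method with distributed Lagrange multipliers (FD-DLM) \cite{ABGLR,BGR,ABG}. A diffusion problem with coefficient $\beta_2$ in an inclusion $\Omega_2$ and $\beta<\beta_2$ in the rest of a domain $\Omega$ is discretized on a Cartesian mesh of $\Omega$ and an independent mesh of $\Omega_2$. With the contrast $\kappa=(\beta_2-\beta)/\beta$, one obtains
\begin{equation}\label{eq:saddle}
\begin{bmatrix}\s A&0&\s C^T\\0&\kappa\s A_2&-\s M\\ \s C&-\s M&0\end{bmatrix}
\begin{bmatrix}\s u\\ \s u_2\\ \lambda\end{bmatrix}
=\begin{bmatrix}\s f\\ \s g\\0\end{bmatrix},
\end{equation}
where $\s A,\s A_2$ are stiffness matrices, $\s M$ is a mass matrix, and $\s C$ couples the two meshes.

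Block preconditioners for such systems were studied in \cite{BCGS,ABC,Als}. Benzi, Feder, Heltai and Mugnaioni \cite{BFHM} introduced augmented Lagrangian (AL) preconditioners and observed iteration counts that hardly depend on $\kappa$. Their spectral bound is uniform in $\kappa$ when the augmentation parameter $\gamma$ is of order $\kappa$. They identify the lack of a $\gamma$-robust multigrid method for the augmented block as the bottleneck of the ideal preconditioner. Such methods exist for incompressible flow and elasticity \cite{BO,Sch}, and finding one for overlapping meshes remains a stated goal \cite{BFHM2,Fed}. The strongest positive result we know is the block-diagonal preconditioner of Feder \cite{Fed}, which is provably robust in $\kappa$ under a condition on the mesh ratio. Without such a condition, conjugate gradients preconditioned by $\s A$ solve the system reduced to $\s u$ in $O(\sqrt\kappa)$ steps.

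It is natural to ask for a solver that is robust on all shape-regular, quasi-uniform meshes of comparable size, the setting of \cite{BFHM}. We prove that no parallel solver with the usual communication pattern has this property, and we find the dependence on $\kappa$ that can be achieved.

The obstruction lies in $\s C$. The inf-sup condition of FD-DLM controls $[\s C,\,-\s M]$, but not $\s C$ alone. At high contrast the background solution nearly satisfies $\s C\s u=0$, up to a constant function. We show that the immersed vertices can be placed so that this constraint carries a signal across the inclusion, multiplying it by arbitrary orthogonal matrices on the way. The signal travels about $\sqrt\kappa$ cells, and a solver has to follow it.

Lower bounds in terms of condition numbers are known for algorithms restricted to matrix--vector products \cite{DEM} or to a prescribed span of vectors \cite{AS}. They do not apply to a preconditioner that inspects the matrix. Reductions such as those of Kyng and Zhang \cite{KZ} apply to all algorithms, but are conditional. We use communication complexity instead. Our argument is a form of pointer chasing \cite{NW} with vectors as pointers; a related chain problem over $\mathbb F_2$ is treated in \cite{LLJR}. The device of making players reveal directions of large variance is due to Girish, Sinha, Tal and Wu \cite{GSTW}, and we need a weighted version of it. Encoding a product of matrices in a linear system with a time variable is familiar from quantum computation \cite{HHL}.

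There are three main results, all for $\mathcal Q^1$ elements and, where rounds are counted, for the model of Section~\ref{sec:model}. First, Theorem~\ref{thm:lower} bounds from below the number of rounds needed for \eqref{eq:saddle} and for its augmented block, in the worst case over meshes. For $\kappa\le h^{-2}$, an unfavorable subdomain size and words of logarithmic length, the bound is $\kappa^{1/4}$ up to logarithms, provided $\gamma\gtrsim\kappa$ in the case of the block. Second, Theorem~\ref{thm:upper} matches the bound for \eqref{eq:saddle}, up to logarithms, for $\kappa\le h^{-2}$ and every subdomain size. Third, Theorem~\ref{thm:near} shows that in two dimensions, at a larger polynomial contrast, the obstruction occurs on nearly uniform meshes. It also shows that a sequential solver with cost nearly linear in the number of unknowns and polylogarithmic in $\kappa$ would solve dense systems in nearly quadratic time.

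Section~\ref{sec:setting} describes the discretization and the class of solvers. The meshes are built in Section~\ref{sec:mesh} and used in Section~\ref{sec:lower} to prove the lower bound. Section~\ref{sec:upper} contains the matching preconditioner, Section~\ref{sec:near} treats nearly uniform meshes, and Section~\ref{sec:concl} discusses the scope of the results. Three technical proofs are deferred to the Appendix.

\section{Fictitious domain discretization and parallel solvers}\label{sec:setting}

\subsection{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ product and norm, and $|\cdot|_1$ for the $H^1$ seminorm, indicating the domain when needed. The nodal vector of a finite element function $u$ is $\s u$, and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$ and $\simeq$ depend only on the mesh constant $\sigma$ introduced below. Logarithms are natural.

\subsection{Finite element discretization}
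Let $d\in\{2,3\}$ and $\kappa\ge1$. We scale lengths so that the background mesh is the integer grid on $\Omega=(-n,2n)^d$, with $n\ge2$. Thus $n\simeq h^{-1}$. A conforming mesh of a domain $\Omega_2\subset[0,n]^d$ is \emph{$\sigma$-regular} if:
\begin{itemize}
\item each element is the image of the unit cube under a multilinear bijection $F$ with $\|DF\|\le\sigma$ and $\|DF^{-1}\|\le\sigma$;
\item each $v\in H^1(\Omega_2)$ has an extension $Ev\in H^1(\Omega)$ with $|Ev|_{1,\Omega}\le\sigma|v|_{1,\Omega_2}$.
\end{itemize}
Such a mesh is shape-regular, quasi-uniform and comparable in size to the background. In the lower bounds $\Omega_2$ is a box.

Let $V_h\subset H^1_0(\Omega)$ and $V_{2,h}\subset H^1(\Omega_2)$ be the $\mathcal Q^1$ spaces, with nodal bases $\{\varphi_k\}$ and $\{\psi_j\}$. The multiplier space is $V_{2,h}$. In \eqref{eq:saddle}, $\s A$ and $\s A_2$ represent $|\cdot|_1^2$ on the two spaces, $\s M_{ij}=(\psi_i,\psi_j)$ and $\s C_{jk}=(\psi_j,\varphi_k)_{\Omega_2}$. The matrix $\s P=\s M^{-1}\s C$ represents the $L^2(\Omega_2)$ projection $\Pi$ onto $V_{2,h}$. We use the standard estimates $|v|_1\lesssim\|v\|_0\simeq|\s v|$ in both spaces, and (see \cite{BX})
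\begin{equation}\label{eq:basic}
\|\Pi u\|_0\simeq|\s C\s u|\quad(u\in V_h),\qquad
|\Pi v|_1+\|v-\Pi v\|_{0,\Omega_2}\lesssim|v|_{1,\Omega_2}\quad(v\in H^1(\Omega_2)).
\end{equation}

Eliminating $\s u_2$ and $\lambda$, and absorbing $\s P^T\s g$ into $\s f$, turns \eqref{eq:saddle} into
\begin{equation}\label{eq:K}
\s K\s u=\s f,\qquad \s K=\s A+\kappa\s P^T\s A_2\s P,\qquad \|\s u\|_{\s K}^2=|u|_1^2+\kappa|\Pi u|_1^2 .
\end{equation}
The augmented block of \cite{BFHM}, with weight $\s M^2$, is the matrix $\s A_\gamma$ of the quadratic form
\begin{equation}\label{eq:AL}
|u|_1^2+\kappa|u_2|_1^2+\gamma|\s P\s u-\s u_2|^2 .
\end{equation}
We assume $\gamma\ge1$. In our units, $\gamma$ is $h^{2-d}/\beta$ times the parameter of \cite{BFHM}. Replacing $\s M^2$ by a spectrally equivalent matrix, such as its diagonal, changes only constants below.

\subsection{Parallel solvers}\label{sec:model}
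Fix integers $H\ge2$ and $b\ge1$. The lattice $H\mathbb Z^d$ divides $\Omega$ into subdomains, each owned by one process together with its nodes. All processes know $n$, $H$, $\kappa$, $\gamma$ and $\Omega_2$, and they share random bits. Each also knows its own entries of $\s f$, normalized by $|\s f|=1$, and all immersed elements that come within maximum-norm distance $H/4$ of its subdomain.

In one \emph{round}, all processes simultaneously broadcast $bH^{d-1}$ bits each. Local computation is free: a message may be any Borel function of what the process knows. A \emph{solver with $R$ rounds} ends with each process returning its entries of a vector $\tilde{\s u}$. For every input, with probability at least $2/3$, this vector must satisfy
\begin{equation}\label{eq:goal}
\|\s u-\tilde{\s u}\|_{\s K}\le\tfrac12\|\s u\|_{\s K}.
\end{equation}
Solvers for $\s A_\gamma$ are defined in the same way, with the norm \eqref{eq:AL}.

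\begin{remark}[Methods covered]\label{rem:model}
With $b$-bit numbers, each of the following takes $O(1)$ rounds: an inner product; a product with a matrix of bounded stencil on either mesh or on a coarser level; exact subdomain solves; an exact coarse solve with $O(H^{d-1})$ nonzeros per subdomain; and an exact solve with $\s A$, by static condensation. A geometric or algebraic V-cycle with bounded stencils takes $O(\log H)$ rounds, if its smoothers are of Jacobi, Chebyshev, multicolor or subdomain-wise type. A sweep that visits the subdomains one after another is charged one round per visit. The norm in \eqref{eq:goal} is immaterial up to logarithms, since a relative residual $(\kappa n)^{-C}$ in \eqref{eq:saddle} with $\s g=0$ implies \eqref{eq:goal} for a suitable constant $C$.
\end{remark}

Put $\kappa_*=\kappa$ for $\s K$ and $\kappa_*=\min\{\kappa,\gamma\}$ for $\s A_\gamma$. For $\s A_\gamma$ we use right-hand sides $(\s f,0)$. The next lemma is the only property of the output that the lower bounds need.

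\begin{lemma}[Normalized output]\label{lem:norm}
Let $\tilde{\s u}$ be the background component of a successful output, for either problem. Then $\s f^T\tilde{\s u}>0$, and $\hat{\s u}=\tilde{\s u}/\s f^T\tilde{\s u}$ satisfies
\[
|\hat u|_1^2+\kappa_*|\Pi\hat u|_1^2\lesssim|\s u'|^2+\kappa_*|\s C\s u'|^2\qquad\text{whenever }\s f^T\s u'=1 .
\]
\end{lemma}
\begin{proof}
Let $z$ be the solution and $\tilde z$ the output, and use the energy inner product. Then $\s f^T\tilde{\s u}=\langle z,\tilde z\rangle\ge\frac12\|z\|^2$ and $\|\tilde z\|\le\frac32\|z\|$. The normalized output therefore has norm at most $3/\|z\|$. This is at most $3\|z'\|$ whenever $\langle z,z'\rangle=1$.

For $\s K$ the claim now follows from \eqref{eq:basic}. For $\s A_\gamma$, note that $|\Pi u|_1^2\lesssim|u_2|_1^2+|\s P\s u-\s u_2|^2$. Take $z'=(\s u',\s P\s u')$ if $\kappa\le\gamma$, and $z'=(\s u',0)$ otherwise.
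\end{proof}

\section{Immersed meshes that apply orthogonal matrices}\label{sec:mesh}

\subsection{Gates and fillers}
Let $n'$ be the largest multiple of $12$ smaller than $n$, and let $\Omega_2=(\frac12,n'+\frac12)^d$. Cut $\Omega_2$ into \emph{tiles} of size $4\times3$, or $4\times3\times3$ if $d=3$. Tile corners are centers of background cells. The functions $\varphi_k$ that meet a tile belong to an array of $6\times5$ (or $6\times5\times5$) nodes, which we call the \emph{nodes of the tile}. Each tile will be meshed in one of two ways.

\begin{lemma}[Fillers]\label{lem:filler}
A tile has a conforming mesh, with no boundary vertices other than its corners, and with the following property. There are basis functions $\psi$, called detectors and supported on elements that contain no corner, such that the values of any $u\in V_h$ at the nodes of the tile are $O(\sum_\psi|(u,\psi)|)$.
\end{lemma}
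\begin{proof}
Let $K$ be a convex element with planar faces and $p$ an interior point. We can split $K$ into a copy $p+\tau(K-p)$, with $0<\tau<1$, and $2d$ frusta joining corresponding faces. These are again nondegenerate convex elements with planar faces, and no vertex is added to $\partial K$.

Start with the tile as a single element and no detectors. Suppose that $u\in V_h$ is orthogonal to all current detectors and does not vanish on the tile. Then $u\ne0$ on a part of the tile of volume at least $2^{-d}$. The regions frozen so far will have smaller total volume. So $u(p)\neq0$ at some interior point $p$ of an unfrozen element. Split this element about $p$, so that the inner copy $K'$ has volume less than $2^{-d}/150$ and $u$ has a strict sign on it. Split $K'$ once more and freeze it. Take the basis function of one of the newest vertices as a new detector. It is nonnegative and supported in $K'$, so it is not orthogonal to $u$.

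After at most $150$ steps, no such $u$ remains. The restrictions of the relevant $\varphi_k$ to the tile are linearly independent, and equivalence of norms gives the estimate.
\end{proof}

We fix one such mesh and call a tile that carries it a \emph{filler}. A \emph{gate} is a tile kept as a single element. Exactly two functions $\varphi_k$ are supported inside a gate. Their nodes, called \emph{active}, lie at $\pm\frac12$ from its center in the first coordinate. Every other node of a gate is also a node of a tile that shares a face with it.

Let $d=2$ for the moment. Choose a tile corner $p_{0,0}$, put $p_{w,t}=p_{0,0}+(4w,3t)$, and label tiles by their lower left corners. The \emph{network} of width $m$ and depth $D$ has gates at
\[
-1\le w\le m+1,\qquad 0\le t<D,\qquad w+t\ \text{even}.
\]
All other tiles are fillers, so gates touch each other only at corners. We keep the network at least three tiles away from $\partial\Omega_2$. The tiles with a given $t$ form a \emph{layer}, and the vertical lines $w=0,\dots,m+1$ are the \emph{wires}. In each layer, each wire is a side of exactly one gate.

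The corners $p_{w,t}$ with $1\le w\le m$ and $0<t<D$ may be displaced by at most $\delta_0$. All other vertices stay fixed. The absolute constant $\delta_0<\frac14$ is so small that all resulting meshes are $\sigma_0$-regular, for an absolute constant $\sigma_0$. Displacements do not change the detectors.

For $d=3$ we place $r$ networks in every second horizontal slab of tiles, and use fillers elsewhere. Each network has its own displacements, and the two ends of a vertical gate edge move together, horizontally. A gate is then a prism, and the integrals below acquire a factor $\frac12$, which we suppress. For $d=2$ we set $r=1$.

\subsection{Transfer matrices}
Consider a gate $g$ and the combination of its two active functions with coefficients $x\in\R^2$. Let $\s B_g^-x$ be the pair of its integrals against the shape functions of the two lower corners, ordered from left to right. Define $\s B_g^+x$ likewise for the upper corners. Without displacements,
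\[
\s B_g^-=\s B_g^+=\frac1{16}\begin{bmatrix}5&3\\3&5\end{bmatrix}.
\]
For small $\delta_0$, both matrices thus have bounded inverses. The \emph{transfer matrix} $\s B_g^+(\s B_g^-)^{-1}$ depends smoothly on the corners, and is the identity for an undisplaced gate. The outermost gates are undisplaced. So the gates of layer $t$ define a block-diagonal matrix $\s T_t$ of order $m+2$, indexed by the wires.

For $u\in V_h$, let $x_g(u)$ be the pair of values of $u$ at the active nodes of $g$, each minus the value at the node immediately to the left of the pair. Let $y_t(u)\in\R^{m+2}$ collect the entries of $(-1)^t\s B_g^-x_g(u)$ on the wires, over the gates of layer $t$. Put $y_{-1}=y_D=0$ and
\[
\mathcal R(y)=\sum_{i=1}^r\sum_{t=0}^{D}|y^i_t-\s T^i_{t-1}y^i_{t-1}|^2,
\]
where $i$ numbers the networks.

\begin{lemma}[Energy of a network]\label{lem:energy}
Every $u\in V_h$ satisfies $\mathcal R(y(u))\lesssim|\Pi u|_1^2$. Conversely, every family $y=(y_t^i)$ equals $y(u)$ for some $u\in V_h$ with
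\[
|\s u|^2\lesssim\sum_{i,t}|y_t^i|^2,\qquad|\s C\s u|^2\lesssim\mathcal R(y).
\]
\end{lemma}
\begin{proof}
Suppose first that $u$ is a combination of active functions. Then $(u,\psi_j)=0$ unless $j$ is a gate corner. At the corner $p_{w,t}$ of a wire, the gates of layers $t$ and $t-1$ contribute together
\begin{equation}\label{eq:moment}
(u,\psi_{p_{w,t}})=(-1)^t(y_t-\s T_{t-1}y_{t-1})_w .
\end{equation}
Given $y$, choose each $x_g$ to produce it, with integral zero on the outer lines $w=-1$ and $w=m+2$. For the outermost gates the lower and upper integrals agree, so both vanish there. This proves the second claim.

For general $u$, fix a corner $p$ of a wire. Let $\omega$ be the block of $4^d$ tiles centered at $p$, and put $c=(\Pi u)(p)$ and $\varrho=|\Pi u|_{1,\omega}$. As $\omega$ consists of a bounded number of elements, $|\Pi u-c|\lesssim\varrho$ on $\omega$. Hence
\[
(u-c,\psi_j)=(\Pi u-c,\psi_j)=O(\varrho)\qquad\text{if }\operatorname{supp}\psi_j\subset\omega .
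\]
The face neighbors of a gate are fillers. By Lemma~\ref{lem:filler}, $u-c$ is therefore $O(\varrho)$ at all inactive nodes of the tiles that contain $p$. So on the support of $\psi_p$, the function $u-c$ differs by $O(\varrho)$ from the combination of active functions with coefficients $x_g(u)$. Testing with $\psi_p$ shows that the right-hand side of \eqref{eq:moment} is $O(\varrho)$. Square and sum over $p$, using the bounded overlap of the blocks $\omega$.
\end{proof}

The next lemma, proved in the Appendix, says that networks can be programmed.

\begin{lemma}[Realization of orthogonal matrices]\label{lem:rot}
There is an absolute integer $\nu_0$ with the following property. Let $\s U\in SO(m)$, and take any $\nu_0m$ consecutive layers. The corners lying between these layers can be displaced so that the product of their matrices $\s T_t$ is $\operatorname{diag}(1,\s U,1)$. All partial products and their inverses have norm at most $\nu_0$. The displacements are Borel functions of $\s U$.
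\end{lemma}

\section{Lower bound for parallel solvers}\label{sec:lower}

\subsection{Chains of random matrices}
We first show that a vector cannot be passed through a chain of random matrices much faster than one matrix per round, unless the matrices themselves are largely revealed. We need an entropy inequality, proved in the Appendix.

\begin{lemma}[Entropy and mean]\label{lem:entropy}
Let $m\ge8$. A probability measure on $SO(m)$ with mean $\bar{\s U}$ has relative entropy at least $-\frac m{16}\log\det(\s I-\bar{\s U}\bar{\s U}^T)$ with respect to Haar measure.
\end{lemma}

\begin{proposition}[Chains of rotations]\label{prop:chain}
Let $m\ge8$ and $1\le L\le m$. For $j=1,\dots,L$, player $j$ holds matrices $\s U_j^1,\dots,\s U_j^r$, all independent and Haar distributed on $SO(m)$. The players communicate by $R$ rounds of simultaneous broadcasts of fixed length, each sending $k$ bits in total. Put $v^i=\s U_L^i\cdots\s U_1^ie_1$. If $\eta^1,\dots,\eta^r$ are vectors of norm at most one determined by the messages, then
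\[
\frac1r\sum_{i=1}^r\E\langle\eta^i,v^i\rangle^2\le\frac RL+C\Bigl(\frac kr+m\Bigr)\frac{\log m}{m^2},
\]
with an absolute constant $C$.
\end{proposition}
\begin{proof}
By conditioning on the random bits, we may assume the protocol deterministic. Given the messages sent so far, the inputs of the players remain independent, each being conditioned on a set. This stays true when we add the announcements below.

\emph{Step 1: additional announcements.} Put $q=2m+1$ and $\Lambda=64\log q$. For a matrix $\s U$ held by a player, let $\bar{\s U}$ be its current conditional mean, and let
\[
\s N=(1+\tfrac1m)\s I-\bar{\s U}\bar{\s U}^T\succeq\tfrac1m\s I .
\]
Call $\s U$ \emph{clean} if its conditional law satisfies
\begin{equation}\label{eq:clean}
\operatorname{Var}(w^T\s Uv)\le\frac\Lambda m\,w^T\s Nw\qquad\text{for all unit vectors }v,w .
\end{equation}
Initially all matrices are clean. After each of its messages, and without looking at the other messages of that round, a player does the following. While one of its matrices is not clean, it selects a violating pair $v,w$ by a public rule and announces $w^T\s Uv$ rounded to a multiple of $1/m$. There are at most $q$ possible announcements.

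Let $\Phi$ be the sum of $-\log\det(\s N/(1+\frac1m))$ over the $r$ matrices of the player. It is bounded and initially zero. If a message or announcement changes $\bar{\s U}$ by $\Delta$, the expected change of $\s N$ is $-\E\Delta\Delta^T$. By concavity of $\log\det$, the corresponding term of $\Phi$ grows in expectation by at least
\[
\tr(\s N^{-1}\E\Delta\Delta^T)\ge\frac{\E(w^T\Delta v)^2}{w^T\s Nw}\ge0
\]
for all unit $v,w$. After an announcement, the variance of $w^T\s Uv$ is at most $1/(4m^2)\le w^T\s Nw/(4m)$. Since \eqref{eq:clean} was violated, each announcement raises $\Phi$ by at least $\Lambda/(2m)$ in expectation. The expected total number $s$ of announcements is thus finite, and at the end of the protocol $s\le2m\,\E\Phi/\Lambda$.

The final conditional law of the player's input is product Haar measure restricted to a set. The measure of this set is the product of the conditional probabilities of the player's messages and announcements. So the expected relative entropy of that law is at most $k+s\log q$. Relative entropy with respect to a product measure is superadditive, and Lemma~\ref{lem:entropy} gives
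\[
\frac m{16}\E\Phi\le k+s\log q\le k+\frac m{32}\E\Phi .
\]
Since the sum of the squared Frobenius norms of the means is at most $2\Phi$, we obtain
\begin{equation}\label{eq:frob}
\sum_{i=1}^r\E\|\bar{\s U}_j^i\|_F^2\le\frac{64k}m\qquad\text{at the end, for every }j.
\end{equation}

\emph{Step 2: covariances.} Fix $i$ and omit it. Let $\mathcal F_t$ be generated by the messages and announcements of the first $t$ rounds. Put $v_0=e_1$ and $v_j=\s U_jv_{j-1}$. Let $X_j(t)$ and $\Sigma_j(t)$ be the mean and covariance of $v_j$ given $\mathcal F_t$. By independence, $X_j=\bar{\s U}_jX_{j-1}$. For unit $w$, conditioning on $v_{j-1}$ and using \eqref{eq:clean} gives
\[
w^T\Sigma_jw\le\frac\Lambda m\Bigl(1+\frac1m-|\bar{\s U}_j^Tw|^2\Bigr)+\|\Sigma_{j-1}\|\,|\bar{\s U}_j^Tw|^2 .
\]
By induction, $\|\Sigma_j(t)\|\le\frac\Lambda m(1+\frac jm)\le\frac{2\Lambda}m$ for all $j$ and $t$.

\emph{Step 3: progress in one round.} Put $a_j(t)=\E|X_j(t)|^2$ and $\s G_t=\bar{\s U}_j(t)^T\bar{\s U}_j(t)\preceq\s I$. Given $\mathcal F_{t-1}$, the increment $X_{j-1}(t)-X_{j-1}(t-1)$ has mean zero and covariance $\Sigma_{j-1}(t-1)-\E[\Sigma_{j-1}(t)\mid\mathcal F_{t-1}]$. This increment and $\Sigma_{j-1}(t)$ depend only on the players before $j$, whereas $\s G_t$ depends only on player $j$. They are therefore conditionally independent, and
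\[
a_j(t)\le a_{j-1}(t-1)+\epsilon_j(t),\qquad
\epsilon_j(t)=\E\tr\s G_t\bigl(\Sigma_{j-1}(t-1)-\Sigma_{j-1}(t)\bigr).
\]
We have $\s G_0=0$ and $\E[\s G_t-\s G_{t-1}\mid\mathcal F_{t-1}]\succeq0$. Summation by parts and Step 2 give
\[
\sum_{t=1}^R\epsilon_j(t)\le\sum_{t=1}^R\E\tr(\s G_t-\s G_{t-1})\Sigma_{j-1}(t-1)\le\frac{2\Lambda}m\,\E\|\bar{\s U}_j(R)\|_F^2 .
\]
Since $a_0=1$, the sum $\sum_{j=1}^La_j(t)$ starts from zero and grows in round $t$ by at most $1+\sum_j\epsilon_j(t)$. Moreover, $a_j(R)$ is nonincreasing in $j$. Hence
\[
L\,a_L(R)\le R+\frac{2\Lambda}m\sum_{j=1}^L\E\|\bar{\s U}_j(R)\|_F^2 .
\]
Finally, $\E\langle\eta,v_L\rangle^2\le a_L(R)+2\Lambda/m$. Average over $i$ and apply \eqref{eq:frob}.
\end{proof}

\subsection{Dependence on the contrast}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $\sigma_0$ and $c>0$ such that, for $d\in\{2,3\}$, every solver for \eqref{eq:K} on $\sigma_0$-regular meshes uses $R$ rounds with
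\[
R+1\ge c\,\min\Bigl\{\frac H{b\log H},\ \frac{\sqrt\kappa}H,\ \frac nH\Bigr\}.
\]
The same holds for $\s A_\gamma$, with $\min\{\kappa,\gamma\}$ in place of $\kappa$. The bound remains valid if the right-hand side and the mesh connectivity are known to all processes.
\end{theorem}
\begin{proof}
Put $D=\lfloor\min\{\sqrt{\kappa_*},n\}/6\rfloor$. By decreasing $c$, we may assume that $H$ and $D/H$ exceed any fixed constant. Let
\[
m=\lfloor c_0H\rfloor,\qquad r=m^{d-2},\qquad L=\min\{m,\lfloor c_1D/H\rfloor\},
\]
with small absolute constants $c_0,c_1$. We choose $c_0$ so that $\nu_0m$ layers of all $r$ networks fit in a cube of side $H/8$. We choose $c_1$ below.

\emph{The meshes.} Run the networks, of depth $D$, along the axis of a column of subdomains inside $\Omega_2$. Let $t_1=\lfloor D/2\rfloor$. Take the first $L$ subdomains of the column that lie beyond layer $t_1$. In the concentric cube of side $H/4$ of the $j$th one, use Lemma~\ref{lem:rot} to realize a Haar distributed matrix $\s U_j^i$ in network $i$. These matrices are independent, and all other corners stay fixed. Only the owner of the $j$th subdomain sees elements that depend on $\s U_j^i$.

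Let $t_2$ be a layer through the center of the next subdomain, so that $t_2-t_1\le3LH\le3c_1D$. The products $\s Q^i_t=\s T^i_{t-1}\cdots\s T^i_0$ and their inverses are uniformly bounded. Also,
\[
\s Q^i_{t_1}=\s I,\qquad\s Q^i_{t_2}=\operatorname{diag}(1,\s U_L^i\cdots\s U_1^i,1).
\]
Up to normalization, the right-hand side is defined by $\s f^T\s u=\frac1r\sum_ie_1^Ty^i_{t_1}(u)$, where $e_1$ refers to wire $1$. It does not depend on the random matrices.

\emph{What the output reveals.} Let $\theta_t$ be piecewise linear in $t$, with $\theta_{-1}=\theta_D=0$ and $\theta_{t_1}=1$. Apply Lemma~\ref{lem:energy} to $y_t^i=\theta_t\s Q^i_te_1$. We obtain $\s u'$ with $\s f^T\s u'=1$ and
\[
|\s u'|^2+\kappa_*|\s C\s u'|^2\lesssim rD+\kappa_*r/D\lesssim\kappa_*r/D .
\]
Suppose the solver succeeds, and put $\xi_t^i=(\s Q_t^i)^{-1}y_t^i(\hat u)$, with $\xi^i_{-1}=0$. Lemmas~\ref{lem:norm} and~\ref{lem:energy} give
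\[
\frac1r\sum_i\sum_{t=0}^D|\xi^i_t-\xi^i_{t-1}|^2\le\frac{C_1}D,\qquad\frac1r\sum_ie_1^T\xi^i_{t_1}=1,
\]
where $C_1\ge1$ does not depend on $c_1$. Take $c_1=1/(12C_1)$. By the Cauchy--Schwarz inequality,
\[
\frac1r\sum_i|\xi^i_{t_2}|^2\le C_1,\qquad\frac1r\sum_i|\xi^i_{t_2}-\xi^i_{t_1}|^2\le\frac14 .
\]
Thus $\frac1r\sum_ie_1^T\xi^i_{t_2}\ge\frac12$. Since $\s Q^i_{t_2}$ is orthogonal,
\[
\frac1r\sum_i\langle y^i_{t_2}(\hat u),\s Q^i_{t_2}e_1\rangle\ge\frac12,\qquad\frac1r\sum_i|y^i_{t_2}(\hat u)|^2\le C_1 .
\]
Let $\eta^i$ be $y^i_{t_2}(\tilde u)$, scaled to unit length if nonzero and then restricted to the wires $1,\dots,m$. Another application of Cauchy--Schwarz yields
\[
\frac1r\sum_i\langle\eta^i,v^i\rangle^2\ge\frac1{4C_1}.
\]

\emph{Conclusion.} The vectors $\eta^i$ are computed by a process that sees none of the random matrices. They are therefore determined by the messages of the $L$ owners and the random bits. Apply Proposition~\ref{prop:chain} with $k=RbH^{d-1}$, so that $k/r\lesssim Rbm$:
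\[
\frac23\cdot\frac1{4C_1}\le\frac RL+C\,\frac{(Rb+1)\log m}m .
\]
For large $H$ this implies $R\gtrsim\min\{L,\,m/(b\log m)\}$, which is the claim.
\end{proof}

\begin{corollary}[Iteration counts]\label{cor:iter}
Let $\kappa\ge2$ and $n\ge\sqrt\kappa$. Suppose that, for every $H$, the setup and each step of an iterative method can be carried out in at most $\vartheta\ge1$ rounds with word length $b$. If $J$ steps suffice for \eqref{eq:goal} on all $\sigma_0$-regular meshes, then
\[
J+2\gtrsim\frac{\kappa^{1/4}}{\vartheta\sqrt{b\log\kappa}} .
\]
The same holds for methods applied to $\s A_\gamma$ with $\gamma\ge\kappa$.
\end{corollary}
\begin{proof}
Take $H=\max\{2,\lceil\kappa^{1/4}\sqrt{b\log\kappa}\,\rceil\}$. If $H>\sqrt\kappa$, the claim is trivial. Otherwise apply Theorem~\ref{thm:lower} with $R=\vartheta(J+1)$.
\end{proof}

\begin{remark}[Augmented Lagrangian methods]
Take $n\simeq\sqrt\kappa$, and let $\vartheta$ and $b$ be polylogarithmic in $\kappa$, as in Remark~\ref{rem:model}. Then the worst-case iteration count is at least $\kappa^{1/4-o(1)}$. In particular, no V-cycle of that kind is robust for $\s A_\gamma$ in both $\gamma$ and $\kappa$ on all these meshes. Choosing a smaller $\gamma$, or the two-parameter variant of \cite{BFHM}, does not help. The whole nested iteration is a solver for \eqref{eq:saddle}, so the bound applies to its total number of inner and outer steps.
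\end{remark}

\section{A matching Schwarz preconditioner}\label{sec:upper}

Let $\Omega_2^+$ be the union of the closed background cells that meet $\Omega_2$. Define two sparse matrices by
\[
\|\s u\|_{\s K_0}^2=|u|_{1,\Omega}^2+\kappa|u|_{1,\Omega_2^+}^2,\qquad\s K_1=\s I+\kappa\s C^T\s C .
\]
The first belongs to a fitted diffusion problem on the background mesh and is known to all processes. For $1\le\ell\le H$, let $\s R_i$ restrict to the nodes within distance $\ell$ of subdomain $i$. The preconditioner is
\[
\mathcal B=\s K_0^{-1}+\sum_i\s R_i^T(\s R_i\s K_1\s R_i^T)^{-1}\s R_i .
\]

\begin{proposition}[Spectrum of the preconditioned matrix]\label{prop:schwarz}
On $\sigma$-regular meshes, the eigenvalues $\nu$ of $\mathcal B\s K$ satisfy $(1+\kappa/\ell^2)^{-1}\lesssim\nu\lesssim1$.
\end{proposition}
\begin{proof}
We use the additive Schwarz identity \cite{TW}
\[
\s u^T\mathcal B^{-1}\s u=\min\Bigl\{\|\s u_0\|_{\s K_0}^2+\sum_i\|\s w_i\|_{\s K_1}^2:\ \s u=\s u_0+\sum_i\s w_i,\ \s w_i\in\operatorname{range}\s R_i^T\Bigr\}.
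\]
By \eqref{eq:basic}, $\s K\lesssim\s K_0$ and $\s K\lesssim\s K_1$. The matrix $\s K_1$ has a bounded stencil and the subspaces have bounded overlap. This gives the upper bound.

For the lower bound, let $u\in V_h$ and $v=\Pi u$. At each node $k$ of $\Omega_2^+$, let $u_0$ be the mean of $Ev$ over $\operatorname{supp}\varphi_k$. At all other nodes let $u_0=u$. The usual Cl\'ement estimates give
\[
|u_0|_{1,\Omega_2^+}+\|Ev-u_0\|_{0,\Omega_2^+}\lesssim|v|_1\lesssim|u|_1 .
\]
Each cell of $\Omega_2^+$ lies, together with a whole immersed element, in a box of bounded size in $\Omega$. Poincar\'e's inequality on these boxes and \eqref{eq:basic} give
\[
\|u-Ev\|_{0,\Omega_2^+}\lesssim\|u-v\|_{0,\Omega_2}+|u-Ev|_{1,\Omega}\lesssim|u|_1 .
\]
The function $w=u-u_0$ vanishes at the nodes outside $\Omega_2^+$, so $|\s w|\lesssim|u|_1$. In particular $|u_0|_{1,\Omega}\lesssim|u|_1$. Also, $|\s C\s w|\simeq\|\Pi(v-u_0)\|_0\lesssim|v|_1$. Therefore
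\[
\|\s u_0\|_{\s K_0}^2+\|\s w\|_{\s K_1}^2\lesssim\|\s u\|_{\s K}^2 .
\]
Take a partition of unity $\chi_i$ subordinate to the extended subdomains, with Lipschitz constants $O(1/\ell)$. Let $\s w_i$ be the nodal product of $\chi_i$ and $\s w$. Each row of $\s C$ involves boundedly many neighboring nodes, so
\[
\sum_i|\s C\s w_i|^2\lesssim|\s C\s w|^2+\ell^{-2}|\s w|^2 .
\]
Hence $\sum_i\|\s w_i\|_{\s K_1}^2\lesssim(1+\kappa/\ell^2)\|\s u\|_{\s K}^2$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\sigma$ there is a constant $C$ with the following property. If $b\ge C\log(\kappa n)$, then \eqref{eq:K} has a deterministic solver on $\sigma$-regular meshes with
\[
R\le C\min\Bigl\{H,\ \Bigl(1+\frac{\sqrt\kappa}H\Bigr)\log(\kappa n)\Bigr\}.
\]
Consequently, let $\sigma\ge\sigma_0$, $\kappa\le n^2$ and $C\log(\kappa n)\le b\lesssim\log n$. Then the optimal value of $R+1$ is $1+\min\{H,\sqrt\kappa/H\}$, up to a factor $O(\log^2n)$.
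\end{theorem}
\begin{proof}
The matrices $\s K$, $\s M$, $\s K_0$, $\s K_1$ and their inverses have norms bounded by a fixed power of $\kappa n$. In $O(H)$ rounds, every process can broadcast its part of $\s f$ and its contributions to $\s C$, $\s M$ and $\s A_2$, with their indices and with error $(\kappa n)^{-C'}$. For large $C'$, solving the rounded system gives \eqref{eq:goal}. This proves the first bound, and also the second for bounded $H$.

For large $H$, take $\ell=H/8$ and apply Chebyshev iteration to $\mathcal B\s K$. By Proposition~\ref{prop:schwarz}, $O(1+\sqrt\kappa/H)$ steps reduce the energy error by a factor of four. A product with $\s K$ needs two solves with $\s M$. Richardson iteration performs them to accuracy $(\kappa n)^{-C'}$ in $O(\log(\kappa n))$ rounds.

A product with $\mathcal B$ needs $O(1)$ rounds. For each system in $\mathcal B$, every process involved eliminates the unknowns that are coupled only to its own nodes. It then broadcasts its $O(H^{d-1})$ entries of the condensed right-hand side. All processes know $\s K_0$ and can solve that condensed system. Process $i$ knows $\s R_i\s K_1\s R_i^T$, solves the $i$th condensed system, and broadcasts its $O(H^{d-1})$ unknowns. Back substitution is local, and each process takes part in boundedly many systems.

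Rounding the messages perturbs each step by a negative power of $\kappa n$ that we can make as large as we wish. These perturbations propagate through Chebyshev polynomials of the second kind, which on $[-1,1]$ are bounded by their degree plus one (compare \cite{GO}). They are therefore amplified by only a fixed power of $\kappa n$, and \eqref{eq:goal} holds for large $C'$. The last claim follows by comparison with Theorem~\ref{thm:lower}.
\end{proof}

\section{Nearly uniform meshes}\label{sec:near}

The fillers make $\sigma_0$ large. We now show that poor element quality is not the cause of the obstruction. Let $d=2$ and $\Omega_2=(0,n)\times(\frac12,n-\frac12)$. The \emph{staggered mesh} is the tensor product mesh with nodes
\[
x\in\{0,\tfrac12,\tfrac32,\dots,n-\tfrac12,n\},\qquad y\in\{\tfrac12,\tfrac32,\dots,n-\tfrac12\}.
\]
It consists of unit squares, except for two columns of half width. The following one-dimensional fact is proved in the Appendix.

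\begin{lemma}[Staggered splines]\label{lem:1d}
On $[0,N]$, let $\mathcal U$ be the linear splines with integer knots, and $\mathcal W$ those with knots $0,\frac12,\frac32,\dots,N-\frac12,N$. The $(N+2)\times(N+1)$ matrix $\s X$ of $L^2$ products of their nodal bases satisfies $|\s X\s u|\gtrsim|\s u|/N$. There is an absolute $n_0$ such that, for $N\ge2n_0$, the orthogonal complement of $\mathcal U$ in $\mathcal W$ is spanned by a uniformly bounded function $s$ with
\[
|s(i-\tfrac12)-(-1)^i|\le\tfrac1{10}\qquad(n_0\le i\le N-n_0).
\]
\end{lemma}

In the $x$ direction, the background space is $\mathcal U$ and the immersed space is $\mathcal W$. In the $y$ direction the roles are exchanged, after a shift by $\frac12$ and a change of basis that is bounded with bounded inverse. Let $s^x$ and $s^y$ be the two functions given by the lemma. Let $\s C_0$ be the coupling matrix of the staggered mesh, restricted to the background nodes in $[0,n]^2$. It is a Kronecker product. Its nonzero singular values are $\gtrsim n^{-2}$, and
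\[
\ker\s C_0=\{a(x)s^y(y)\},\qquad\ker\s C_0^T=\{s^x(x)\eta(y)\},
\]
where $a$ is any background function of $x$ and $\eta$ is any immersed function of $y$.

Put $z_k=n_0+4k+\frac12$ for $1\le k\le N_0=\lfloor(n-2n_0)/4\rfloor-1$. Let $\chi_k$ be the hat function centered at $z_k$, and define
\[
\alpha_k(a)=\int a\,\chi_k\,(s^x)'\,dx,\qquad\alpha'_j(\eta)=\int\eta\,\chi_j\,s^y\,dy .
\]
The functionals $\alpha_k$ involve disjoint sets of nodal values, and so do the $\alpha'_j$. By Lemma~\ref{lem:1d}, the coefficients of $a(z_k+\frac32)$ in $\alpha_k$ and of $\eta(z_j+1)$ in $\alpha'_j$ are bounded away from zero. Hence the maps $\alpha$ and $\alpha'$ into $\R^{N_0}$ are bounded and have bounded right inverses.

Fix an integer $l$ with $n_0\le l\le n-n_0-2$, and set
\[
\zeta(u)=\alpha\Bigl(\frac{u(\cdot,l+1)-u(\cdot,l)}{s^y(l+1)-s^y(l)}\Bigr).
\]
This bounded map annihilates constants, and $\zeta(a\,s^y)=\alpha(a)$.

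\begin{lemma}[The mesh as a dense matrix]\label{lem:dense}
Let $\s G\in[-1,1]^{N_0\times N_0}$ have a null vector $\omega$ with $\omega_{k_0}=1$ and $|\omega|\le\rho$. Let $\varepsilon=\kappa^{-1/4}$, and assume that $\varepsilon n^3\rho$ is below a small absolute constant. Move the vertex $(z_k,z_j)$ horizontally by $\varepsilon\s G_{jk}$, and define $\s f$ up to normalization by $\s f^T\s u=\zeta_{k_0}(u)$. If $\tilde{\s u}$ satisfies \eqref{eq:goal}, then $\hat\omega=\zeta(\tilde u)/\zeta_{k_0}(\tilde u)$ satisfies $|\s G\hat\omega|\lesssim\varepsilon n^7\rho$.
\end{lemma}
\begin{proof}
The mesh is the image of the staggered one under $F=\mathrm{id}+\varepsilon\delta$, where $\delta$ is piecewise bilinear and vanishes on $\partial\Omega_2$. An entry of $\s C$ is $\int(\varphi\circ F)\,\psi\det DF$, with $\psi$ a staggered basis function. We have $\varphi\circ F=\varphi+\varepsilon\delta\cdot\nabla\varphi+O(\varepsilon^2)$, except on a set of measure $O(\varepsilon)$, where the error is $O(\varepsilon)$. Integration by parts and sparsity give
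\[
\s C=\s C_0+\varepsilon\s C_1+O(\varepsilon^2)
\]
in operator norm, where $\s C_1$ has entries $-\int\varphi\,\delta\cdot\nabla\psi$. In particular,
\begin{equation}\label{eq:cross}
(s^x\eta)^T\s C_1(a\,s^y)=-\alpha'(\eta)^T\s G\,\alpha(a).
\end{equation}

Choose $a$ with $\alpha(a)=\omega$ and $|\s a|\lesssim\rho$, and put $u^0=a\,s^y$, so that $|\s u^0|\lesssim n\rho$. By \eqref{eq:cross}, $\s C_1\s u^0$ lies in the range of $\s C_0$. So $\s C_0\s u^1=-\s C_1\s u^0$ for some $\s u^1$ with $|\s u^1|\lesssim n^3\rho$. The vector $\s u'=\s u^0+\varepsilon\s u^1$, extended by zero, satisfies $|\s C\s u'|\lesssim\varepsilon^2n^3\rho$ and $\s f^T\s u'\ge\frac12$. Lemma~\ref{lem:norm} now gives
\[
|\hat u|_1+\varepsilon^{-2}|\Pi\hat u|_1\lesssim n^3\rho .
\]

Let $v$ be $\hat u$ minus its mean over $\Omega_2$, restricted to $[0,n]^2$. The Poincar\'e and Friedrichs inequalities give $|\s v|\lesssim n^4\rho$ and $|\s C\s v|\lesssim\varepsilon^2n^4\rho$. Hence $|\s C_0\s v|\lesssim\varepsilon n^4\rho$, and
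\[
v=\hat a\,s^y+v'\qquad\text{for some }\hat a\text{ and some }v'\text{ with }|\s v'|\lesssim\varepsilon n^6\rho .
\]
Test $\s C\s v$ with $s^x\eta$, where the nodal vector of $\eta$ has norm one. The term $\s C_0\s v$ drops out, leaving $|(s^x\eta)^T\s C_1\s v|\lesssim\varepsilon n^5\rho$. By \eqref{eq:cross} and the right inverse of $\alpha'$, we get $|\s G\alpha(\hat a)|\lesssim\varepsilon n^7\rho$. Finally, $\hat\omega=\zeta(v)=\alpha(\hat a)+O(\varepsilon n^6\rho)$ and $\|\s G\|\le n$.
\end{proof}

\begin{theorem}[Nearly uniform meshes]\label{thm:near}
Let $d=2$. Consider only the meshes obtained from the staggered mesh by moving interior vertices horizontally by at most $\kappa^{-1/4}$ cell widths.
\begin{enumerate}
\item[(a)] If $\kappa\ge n^{40}$, every solver for \eqref{eq:K} on these meshes uses $R$ rounds with
\[
R+1\ge c\min\Bigl\{\frac H{b\log H},\ \frac nH\Bigr\},
\]
where $c>0$ is absolute.
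\item[(b)] Suppose that an algorithm, given such a mesh, $\s f$ and any $\kappa\ge n^{40}$, achieves \eqref{eq:goal} in $O(n^{2\theta}\log^{\theta'}\kappa)$ arithmetic operations, with $\theta\ge1$ and $\theta'\ge0$. Let $\s F\in[-1,1]^{p\times p}$ be invertible, $p\ge2$, $\s g\in[-1,1]^p$, $\rho\ge1+|\s F^{-1}\s g|$ and $0<\tau<1$. Given these data, a vector $\s x$ with $|\s F\s x-\s g|\le\tau$ can be computed in $O(p^{2\theta}\log^{\theta'}(p\rho/\tau))$ operations.
\end{enumerate}
Both statements also hold for $\s A_\gamma$ with $\gamma=\kappa$.
\end{theorem}
\begin{proof}
(a) We may assume that $H$ and $n/H$ are large. Let $m=\lfloor H/32\rfloor$ and $L=\min\{m,\lfloor n/H\rfloor-3\}$, and take independent Haar matrices $\s U_j\in SO(m)$. Let $\s G$ be the matrix of the equations
\[
\omega_1-\omega_0\s U_1e_1=0,\qquad\omega_j-\s U_j\omega_{j-1}=0\quad(2\le j\le L),
\]
where $\omega_0\in\R$ and $\omega_j\in\R^m$. Insert zero rows and columns so that equation $j$ and unknown $j-1$ occupy the middle of the $j$th row and column of subdomains, respectively. Then only the owner of $[jH,(j+1)H]^2$ sees $\s U_j$.

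The null vector with $\omega_0=1$, and zeros in the added columns, has norm at most $n$. Its last block is $v=\s U_L\cdots\s U_1e_1$. Apply Lemma~\ref{lem:dense}, with $k_0$ the index of $\omega_0$ and $l$ in the middle of a row of subdomains. Summing the residuals gives $|\hat\omega_L-v|\lesssim\varepsilon n^9\le1/n$. The direction of $\hat\omega_L$ is computed by a process that sees no random matrix. Proposition~\ref{prop:chain} with $r=1$ concludes the proof, as in Theorem~\ref{thm:lower}.

(b) Take $\s G=[-\s g,\ \s F]$, padded with zeros, and $n\simeq p$. Its null vector is $(1,\s F^{-1}\s g)$. Apply Lemma~\ref{lem:dense} with $\varepsilon$ a small multiple of $\tau/(n^{10}\rho)$, and read $\s x$ from $\hat\omega$. Writing the mesh takes $O(p^2)$ operations. The functions $s^x$ and $s^y$, needed only up to scale, come from banded systems of order $O(p)$.

The last claim holds because Lemma~\ref{lem:norm} covers both problems.
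\end{proof}

\section{Conclusions}\label{sec:concl}

For $\mathcal Q^1$ FD-DLM discretizations with $\kappa\le h^{-2}$, we have determined the worst-case number of communication rounds up to logarithmic factors. Its maximum over subdomain sizes is $\kappa^{1/4}$. A proof of contrast robustness for a parallel multigrid or AL method must therefore use more about the pair of meshes than shape regularity and comparable size. The mesh ratio condition of \cite{Fed} is one such additional hypothesis.

The lower bounds concern the algebraic error, for specially constructed meshes and right-hand sides. They do not contradict the experiments of \cite{BFHM}, and they do not exclude reaching discretization accuracy cheaply for smooth data. They assume messages of finite precision. For sequential algorithms we have only the conditional statement of Theorem~\ref{thm:near}(b). We have not optimized $\sigma_0$ or the exponent $40$. It remains open whether the exponent $1/4$ is attained on nearly uniform meshes, and which meshes arising in simulations exhibit the obstruction.

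\appendix
\section{Proofs of the technical lemmas}

\subsection*{Proof of Lemma~\ref{lem:rot}}
\emph{Moving one corner.} Displace only $p_{w,t}$, by $\xi$ with $|\xi|\le\delta_0$. This changes one gate in layer $t-1$ and one in layer $t$, on opposite sides of wire $w$. The matrix $\Theta(\xi)=\s T_t\s T_{t-1}$ acts only on the wires $w-1,w,w+1$. There are two such families, according to the parity of $w+t$. Reflection in the horizontal line through $p_{w,t}$ preserves the background grid, exchanges the families and inverts $\Theta$.

Let $\mathcal S$ be the union of both families for the wires $w$ and $w+1$. It is a compact subset of $GL_4(\R)$ that contains the identity and is closed under inversion. Any element of $\mathcal S$ can be realized in any three consecutive layers, because their two interior levels have opposite parities. Let $\mathcal G$ be the group generated by $\mathcal S$. For any subgroup of $GL_N(\R)$, the tangent vectors at the identity of $C^1$ curves in the subgroup form a Lie algebra, whose exponentials lie in the subgroup \cite[Section 2.2]{Ros}. Let $\mathfrak g$ be this algebra for $\mathcal G$.

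\emph{Derivatives.} Center coordinates at a gate. Its shape functions are $X_i(x)Y_j(y)$ for $i,j\in\{-1,+1\}$, where $X_\pm=\frac12\pm\frac x4$ and $Y_\pm=\frac12\pm\frac y3$. A combination of the active functions has the form $a(x)\phi(y)$, with $\phi$ the unit hat function. Put $\mu_\pm=\int aX_\pm$, so that the lower and upper integrals both equal $\mu/2$. We have $\int y^2\phi=\frac16$ and $\int x^2a=\frac5{12}\int a$. Hence
\[
\int\phi\,Y_jY_{j'}=\frac14+\frac{jj'}{54},\qquad\int aX_-X_+=\varpi(\mu_-+\mu_+),\qquad\varpi=\frac{43}{192}.
\]
Moving corner $(i,j)$ by $\xi$ changes a shape function $\psi$ by $-X_iY_j\,\xi\cdot\nabla\psi$, to first order. Subtracting the changes of the lower integrals from those of the upper ones, we find the derivatives of the transfer matrix:
\[
\partial_{\xi_1}:\ -\frac j{54}(e_+-e_-)e_i^T,\qquad
\partial_{\xi_2}:\ -\frac23\bigl[e_ie_i^T+\varpi(e_{-i}-e_i)(e_-+e_+)^T\bigr].
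\]
Rename the wires $w-1,w,w+1,w+2$ as $0,1,2,3$. The moved corner has $i=+1$ in the left gate, $i=-1$ in the right gate, and opposite values of $j$ in the two. Put $f=e_0+e_2$, $g=e_0-e_2$ and $f'=f-2e_1$. Adding the two contributions shows that $\mathfrak g$ contains
\[
\s Z=f'e_1^T,\qquad\s V=2e_1e_1^T+\varpi(e_0-e_1)(e_0+e_1)^T+\varpi(e_2-e_1)(e_1+e_2)^T .
\]

\emph{The Lie algebra.} Both matrices preserve the plane $\mathcal P=\operatorname{span}\{f,e_1\}$. On its orthogonal complement, $\s Zg=0$, $\s Vg=\varpi g$ and $\s Ze_3=\s Ve_3=0$. In $\mathcal P$, the eigenvectors of $\s Z$ are $f$ and $f'$, with eigenvalues $0$ and $-2$. Neither is an eigenvector of $\s V$, since $\s Vf=\varpi f'$ and $\s Vf'=-\varpi f'-4e_1$.

By Lie's theorem, $\s Z$ and $\s V$ generate a nonsolvable algebra on $\mathcal P$. Proper subalgebras of $\mathfrak{sl}_2(\R)$ are solvable, so its derived algebra is $\mathfrak{sl}(\mathcal P)$. Commutators vanish on $\mathcal P^\perp$, as does $\s Z$, and $\s Z$ has nonzero trace. Thus $\mathfrak g$ contains every matrix that acts on $\mathcal P$ and vanishes on $\mathcal P^\perp$. In particular it contains $e_1e_1^T$, $e_1f^T$ and $fe_1^T$. The same argument for wire $2$ gives $e_2e_2^T\in\mathfrak g$. Hence
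\[
[e_1f^T,e_2e_2^T]=e_1e_2^T\in\mathfrak g,\qquad[e_2e_2^T,fe_1^T]=e_2e_1^T\in\mathfrak g .
\]
So $\mathcal G$ contains the circle of rotations of wires $1$ and $2$.

The compact sets $\mathcal S^k$ cover this circle. By Baire's theorem one of them contains an arc, and a fixed power of that one contains the whole circle. Every rotation of two adjacent wires is therefore realized in a bounded number of layers, with bounded partial products and inverses. A continuous map between compact metric spaces has a Borel section over its image, so the displacements can be chosen in a Borel way.

\emph{General matrices.} Reduce $\s U$ to the identity by Givens rotations in the order of Sameh and Kuck \cite{SK}. Entry $(i,j)$ with $i>j$ is annihilated at step $m-i+2j-1$ by rotating rows $i-1$ and $i$, leaving a nonnegative entry above it. There are at most $2m-3$ steps, and the indices $i$ within a step have the same parity. Split each step in two according to $i$ modulo $4$. The rotations in each half involve disjoint quadruples of wires, so they can be realized simultaneously. Between half steps the accumulated product is orthogonal. Unused layers are left undisplaced. \qed

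\subsection*{Proof of Lemma~\ref{lem:entropy}}
Put $G(s)=-\log(1-s^2)$, which is convex and increasing on $[0,1)$. Consider a measure of finite relative entropy on the unit sphere of $\R^p$, with mean $a$. The Poisson kernel $(1-|a|^2)/|x-a|^p$ is a probability density with respect to the uniform measure, and $\E|x-a|^2=1-|a|^2$. By the Gibbs and Jensen inequalities, the relative entropy is at least
\[
\E\log\frac{1-|a|^2}{|x-a|^p}\ge\Bigl(\frac p2-1\Bigr)G(|a|).
\]

Let $s_1\ge\dots\ge s_m$ be the singular values of $\bar{\s U}$, with right singular vectors $v_i$. Reveal $\s Uv_1,\dots,\s Uv_{\lceil m/2\rceil}$ in turn. Under Haar measure, each is conditionally uniform on the unit sphere of a space of dimension $p\ge m/2$, and $p/2-1\ge m/8$. Apply the chain rule, the inequality above and the convexity of $a\mapsto G(|a|)$. Since $|\E\s Uv_i|=s_i$, the relative entropy is at least
\[
\frac m8\sum_{i\le\lceil m/2\rceil}G(s_i)\ge\frac m{16}\sum_{i=1}^mG(s_i),
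\]
which is the claim. \qed

\subsection*{Proof of Lemma~\ref{lem:1d}}
Let $u\in\mathcal U$ and let $w\in\mathcal W$ be its interpolant. Its nodal values are $w_0=u_0$, $w_{N+1}=u_N$ and $w_i=(u_{i-1}+u_i)/2$ for $1\le i\le N$. On the two end intervals, $u=w$. On $[i-\frac12,i+\frac12]$, the difference $u-w$ is a tent of height $u_i-(w_i+w_{i+1})/2$. Summing the integrals gives
\begin{align*}
(u,w)={}&\frac12\sum_{i=1}^Nw_i^2+\sum_{i=1}^{N-1}\frac{5w_i^2+2w_iw_{i+1}+5w_{i+1}^2}{24}\\
&+\sum_{i\in\{0,N\}}\frac{2w_i^2-w_iw_{i+1}+2w_{i+1}^2}{12}\ \ge\ \frac18|\s w|^2 .
\end{align*}
Thus $|\s X\s u|\ge|\s w|/8$. The recursion $u_i=2w_i-u_{i-1}$ gives $|\s u|\lesssim N|\s w|$, which proves the first claim.

The orthogonal complement therefore has dimension one. Let $s_0,\dots,s_{N+1}$ be the nodal values of a nonzero element. For $2\le k\le N-2$, orthogonality to the hat function at $k$ reads
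\[
s_{k-1}+23s_k+23s_{k+1}+s_{k+2}=0 .
\]
Hence $s_i=a(-1)^i+a'\varrho^{i-1}+a''\varrho^{N-i}$ for $1\le i\le N$, where $\varrho=\sqrt{120}-11\in(-\frac1{20},0)$. The conditions at $k=0$ and $k=1$ are
\[
10s_0+13s_1+s_2=0,\qquad2s_0+22s_1+23s_2+s_3=0 .
\]
They imply $97s_1+114s_2+5s_3=0$, and the other end is symmetric. Since $97+114\varrho+5\varrho^2>90$, we get $|a'|+|a''|\lesssim|a|$ for large $N$. In particular $a\ne0$. Normalize to $a=1$ and take $n_0$ large. \qed

\end{document}
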